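# Sharp Network Width for Nonparametric Regression in Interpolation Space by Shallow Neural Networks with Channel Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Li recently proved that a two-layer ReLU network with fixed channel attention, trained by early-stopped gradient descent, has regression risk $O(\varepsilon_n^2)$ on an interpolation-space ball over $\mathbb S^{d-1}$, where $\varepsilon_n$ is the critical radius of the ball. Their theorem needs width and auxiliary sample size of order at least $\varepsilon_n^{-6}$, and exact values of kernels that depend on the unknown covariate law. We obtain the same risk on the same ball, for every covariate law, with width $\varepsilon_n^{-(d-1)/(d+2)}$ and with neither the auxiliary sample nor these kernels. The gradient updates are unchanged. The neurons have biases, and the initialization and the attention matrix are computed from the training covariates. Up to one logarithmic factor, no two-layer ReLU network achieves this guarantee with fewer neurons, however it is trained. A bias-free network needs the square of our width. For smooth densities the width falls to $\varepsilon_n^{-1/2}$, which is optimal up to a constant. For covariates in $\mathbb R^d$ we obtain the risk $O(n^{-s'(d+3)/(s'(d+3)+d)})$, without a logarithmic factor, under a finite fourth moment.

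**Index Terms:** Nonparametric Regression, Interpolation Space, Channel Attention, Optimal Network Width, Minimax Optimal Rate

## I. Introduction

Early-stopped gradient descent (GD) brings sufficiently wide neural networks to the minimax rates of nonparametric regression [1], [2], [3], [6]. The proofs compare the network with its Neural Tangent Kernel (NTK) [7], and the width is chosen large enough to make this comparison accurate. We ask how many neurons the rate itself requires, and whether a network with channel attention can be trained at that width.

**Existing works on channel attention.** Yang and Li [1] place a fixed matrix between the ReLU channels and the output weights of a bias-free two-layer network with Gaussian initialization. Their main result [1, Theorem III.1] gives risk $O(\varepsilon_n^2)$ on the ball $[\mathcal H_K]^{s'}(\mu_0)$, for $s'\ge5$, $d\ge5$ and each fixed non-atomic law $P$ on the sphere. It assumes width $m\gtrsim\varepsilon_n^{-6}d\log m$, an independent unlabeled sample of size $N\gtrsim\varepsilon_n^{-6}\log(2/\delta)$, and exact evaluation of kernels defined by the eigenfunctions under $P$. This is the theorem we improve.

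**Related works on regression risk.** The preconditioned GD of [2] needs width of order $\varepsilon_n^{-25}$. For smooth activations, Nguyen and Mücke [3] need width $\varepsilon_n^{-2}$ up to logarithms. They obtain the same count for random features when the source exponent $s'$ exceeds $2$ [4]. Wang [5] studies uniform and data-dependent random features for $s'\le2$, and [6] treats deep ReLU networks of polynomial width. Each of these results concerns the source ball of its own kernel.

**Related works on approximation, and the ideas we use.** The barrier $m^{-(d+2)/(2(d-1))}$ for bias-free ReLU networks on the sphere goes back to the approximation of the ball by zonotopes [8]. Mao and Xu [9] prove it for antipodally quasi-uniform weights. On Euclidean domains, Siegel and Xu [10] approximate very smooth functions at the rate $m^{-2}$ up to a logarithm, and [11] exploits the small support of neurons near the boundary of a ball.

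Our construction uses the localized spherical frames of Narcowich, Petrushev and Ward [12]. It divides a budget among frame elements according to the size of their coefficients, an idea of DeVore and Ron [13] and Hangelbroek and Ron [14]. Adapting an approximation space to an arbitrary measure goes back to Birman and Solomyak [15]. We control the first layer by scaling, as in lazy training [16], and analyze early stopping as in [17]. The packing argument in our lower bound follows Maiorov and Ratsaby [18].

**Contribution and comparison on a common statistical model.** We keep the kernel, target ball, noise model and GD updates of [1]. On the sphere, a biased ReLU neuron can be supported on an arbitrarily small cap, so neurons can be assigned to the locations and scales where the covariates require them. We show that one such assignment approximates the entire target ball uniformly, with error $O(m^{-(d+2)/(d-1)}+\varepsilon_n)$, for every law. Channel attention then gives these few neurons the spectrum that early stopping needs. Our lower bounds on the same model apply to all two-layer ReLU networks.

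**Notations.** $\mathbb S$ is the unit sphere of $\mathbb R^{D+1}$, $\tau$ is its uniform probability measure, and $\Delta$ is its Laplacian. We write $\|f\|_p$ for the $L^p(\tau)$ norm. The norm $\|f\|_{a,p}$ is the largest $L^p(\tau)$ norm among the derivatives of $f$ of order at most $a$ along the rotation fields $x_i\partial_l-x_l\partial_i$. For a function $g$ on $[-1,1]$, put
$$(g*f)(x)=\int g(x\cdot y)f(y)\,d\tau(y).$$
We identify $g$ with the zonal function $x\mapsto g(x\cdot y)$.

The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ denote the Euclidean, operator and Hilbert–Schmidt norms, and $\|f\|_P^2=\mathbb E_Pf^2$. Fix $d\ge5$, $s\ge0$, $s'=2s+3$, $\kappa,\eta,c_t\in(0,1)$ and $\mu_0,\sigma_0>0$. The constants $c,C$ and those in $\lesssim,\asymp$ depend only on these parameters unless we say otherwise.

## II. Problem Setup

### A. Two-Layer Neural Network

For spherical covariates we put $D=d-1$ and $z=x\in\mathbb S$. The training inputs $z_1,\dots,z_n$ are i.i.d. with law $P$, and $y_i=f^*(z_i)+\zeta_i$. The noises are independent of each other and of the inputs, and $\mathbb Ee^{\lambda\zeta_i}\le e^{\lambda^2\sigma_0^2/2}$ for all real $\lambda$.

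With $\sigma(v)=\max\{v,0\}$ applied entrywise, the attention network is
$$f(\mathbf W,\mathbf a,z)=\frac1{\sqrt m}\,\mathbf a^\top\mathbf A\,\sigma(\mathbf W\bar z),\qquad \bar z=(|z|,z).\tag{1}$$
The matrix $\mathbf W$ has rows $\mathbf w_1,\dots,\mathbf w_m\in\mathbb R^{D+2}$. The symmetric attention matrix $\mathbf A$ is fixed before training. On the sphere $\bar z=(1,x)$, so (1) is the network of [1] with a bias in each neuron.

### B. Kernel and Target Function for Nonparametric Regression

As in [1], $K$ is the covariance of bias-free ReLU features with weights $\mathbf w\sim\mathcal N(0,\kappa^2\mathbf I)$:
$$K(z,z')=\mathbb E\,\sigma(\mathbf w\cdot z)\sigma(\mathbf w\cdot z')=|z||z'|\,k\Big(\frac{z\cdot z'}{|z||z'|}\Big),\qquad k(v)=\frac{\kappa^2}{2\pi}\Big(v(\pi-\arccos v)+\sqrt{1-v^2}\Big).$$
Let $\mathcal H_K$ be its reproducing kernel Hilbert space on $\mathbb R^{D+1}\setminus\{0\}$, with norm $\|\cdot\|_K$ and sections $K_z=K(\cdot,z)$. Every $f\in\mathcal H_K$ is positively homogeneous and $\|f\|_K$-Lipschitz, and $\|f\|_\infty\le\|f\|_K$. Define
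$$\Sigma=\mathbb E_P\,K_z\otimes K_z,\qquad \Sigma_n=\frac1n\sum_{i=1}^nK_{z_i}\otimes K_{z_i},\qquad \mathbf K_n=\frac1n\big(K(z_i,z_l)\big)_{i,l\le n}.$$
The positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Sigma$ are those of the integral operator $T_K$ on $L^2(P)$, whose orthonormal eigenfunctions we denote by $e_j$. The target satisfies
$$f^*\in[\mathcal H_K]^{s'}(\mu_0)=\Big\{\sum_jc_j\lambda_j^{s'/2}e_j:\ \sum_jc_j^2\le\mu_0^2\Big\}.$$
Since the functions $\sqrt{\lambda_j}e_j$ are orthonormal in $\mathcal H_K$, we may use the representative $f^*=\Sigma^{s+1}\theta^*$ with $\|\theta^*\|_K\le\mu_0$.

### C. Unbounded Input Space

For $x\in\mathbb R^d$ we put $D=d$ and $z=(1,x)$, and keep all the definitions above. The kernel and target ball are then the Euclidean ones of [1]. The network (1) receives the input $(\sqrt{1+|x|^2},1,x)$.

In both settings write
$$q_i=|z_i|,\qquad \phi_i=z_i/q_i,\qquad M_2=\mathbb E_P|z|^2,\qquad M_{2,n}=\frac1n\sum_iq_i^2,\qquad \nu_i=\frac{q_i^2}{nM_{2,n}}.$$
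For spherical covariates, $q_i=M_2=M_{2,n}=1$ and $\nu_i=1/n$.

### D. Kernel Complexity

Let $\hat\lambda_j$ be the eigenvalues of $\mathbf K_n$, and put
$$R(\varepsilon)^2=\frac1n\sum_j\min\{\lambda_j^{s'},\varepsilon^2\},\qquad \hat R(\varepsilon)^2=\frac1n\sum_j\min\{\hat\lambda_j^{s'},\varepsilon^2\}.$$
The critical radii $\varepsilon_n$ and $\hat\varepsilon_n$ are the unique positive solutions of $\sigma_0R(\varepsilon)=\varepsilon^2$ and $\sigma_0\hat R(\varepsilon)=\varepsilon^2$. On the sphere, $\varepsilon_n$ is exactly the radius of [1], where it is shown that $n\varepsilon_n^2\to\infty$ for non-atomic $P$. Our stopping time is
$$\hat T=\lfloor1/(\eta\hat\varepsilon_n^2)\rfloor.$$
It requires only $\sigma_0$ and the Gram matrix of the explicit kernel $K$.

## III. Main Results

The upper bounds concern Algorithm 1 of Section IV. It has an integer parameter $\beta\ge0$, the assumed smoothness of the covariate density. The choice $\beta=0$ assumes nothing about $P$.

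### A. Spherical Input Space

**Theorem III.1.** Let $P$ be any law on $\mathbb S^{d-1}$ and let $f^*\in[\mathcal H_K]^{s'}(\mu_0)$. Run Algorithm 1 with $\beta=0$, $T=\hat T$, and a width $m$ and initialization scale $\rho$ satisfying
$$m\ge\varepsilon_n^{-\frac{d-1}{d+2}},\qquad \rho\ge C_\rho\,\varepsilon_n^{-2},\tag{2}$$
where $C_\rho$ is a sufficiently large constant. With probability at least $1-C\exp(-cn\varepsilon_n^2)$, we have $\hat T\asymp\varepsilon_n^{-2}$ and
$$\mathbb E_P\big[(f_t-f^*)^2\big]\le C\varepsilon_n^2\qquad\text{for all integers }t\in[c_tT,T].\tag{3}$$
None of the constants depends on $P$.

The proof conditions on the covariates and gives $\varepsilon_n/2\le\hat\varepsilon_n\le2\varepsilon_n$. One may therefore take $m=\lceil(2/\hat\varepsilon_n)^{(d-1)/(d+2)}\rceil$ and $\rho=4C_\rho\hat\varepsilon_n^{-2}$, which requires no knowledge of $P$.

If $\lambda_j\asymp j^{-2\alpha}$, then $\varepsilon_n^2\asymp n^{-2\alpha s'/(2\alpha s'+1)}$ is the minimax rate. For every law with $n\varepsilon_n^2\ge1$, the width threshold in (2) is at most $\sqrt n$.

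**Technical roadmap for the general result.** Every function in the empirical target ball is a mixture of kernel sections at the training points, with bounded weights. Its frame coefficients are therefore dominated by one envelope computed from the covariates. The total mass of this envelope at scale $2^{-j}$ is $O(2^{-3j})$ for every design. Assigning neurons according to the envelope gives a uniform approximation error $O(\varepsilon_n)$. An error of this size changes neither the critical radius nor the risk of GD by more than a constant factor.

A smooth density permits fewer neurons. Define
$$\vartheta_\beta=\max\Big\{\frac12,\ \frac{D}{D+3+\beta}\Big\}.$$

**Theorem III.2.** Let $s\ge1$ and $\beta\in\{1,\dots,d-3\}\setminus\{d-4\}$. Suppose that $P$ has a density $p\in C^\beta(\mathbb S^{d-1})$ with respect to $\tau$. Then Theorem III.1 holds for Algorithm 1 with parameter $\beta$ under the weaker width condition $m\ge\varepsilon_n^{-\vartheta_\beta}$. The constants depend on $P$ only through an upper bound on $\|p\|_{\beta,\infty}$. In particular, $m\ge\varepsilon_n^{-1/2}$ suffices when $p\in C^{d-3}$.

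For the converse, let $\mathcal N_m$ consist of all functions $\sum_{r=1}^mc_r\sigma(w_r\cdot x-b_r)$ on $\mathbb S^{d-1}$, with unrestricted parameters. Let $\mathcal N_m^0$ be the subclass in which every $b_r$ is zero. The network (1) always lies in $\mathcal N_m$, and the spherical network of [1] always lies in $\mathcal N_m^0$.

**Theorem III.3.** Let $m\ge2$.

(i) For each $\beta\in\{0,\dots,d-3\}$ there are a law $P$ with density $\frac12\le p\le2$, $\|p\|_{\beta,\infty}\le2$, and a target $f^*\in[\mathcal H_K]^{s'}(\mu_0)$ such that
$$\inf_{g\in\mathcal N_m}\|g-f^*\|_P\ge c\,(m\log m)^{-\frac{d+2+\beta}{d-1}}.$$
The pair $(P,f^*)$ may depend on $m$. For any positive sequence $\psi_m\to0$, a single such pair satisfies the bound for infinitely many $m$ with $\psi_m$ in place of $c$.

(ii) For $P=\tau$, a fixed target in the ball has $L^2(P)$ distance at least $cm^{-2}$ from $\mathcal N_m$.

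(iii) For $P=\tau$, a fixed target in the ball has $L^2(P)$ distance at least $cm^{-(d+2)/(2(d-1))}$ from $\mathcal N_m^0$.

For all laws in this theorem, $\Sigma$ is within a factor $2$ of its value under $\tau$. Hence $\lambda_j\asymp j^{-(d+2)/(d-1)}$, and these laws share the same $\varepsilon_n$ up to constants. A width that delivers (3) uniformly over them must satisfy
$$m\log m\gtrsim\varepsilon_n^{-\frac{d-1}{d+2+\beta}}\qquad\text{and}\qquad m\gtrsim\varepsilon_n^{-1/2}.$$
Thus the widths in Theorems III.1 and III.2 are optimal up to one logarithmic factor, and up to a constant when $\beta=d-3$. By (iii), a bias-free network needs $m\gtrsim\varepsilon_n^{-2(d-1)/(d+2)}$, whatever its initialization, attention matrix and training method.

**Technical roadmap for the lower bounds.** For a single law, the target ball has too little entropy to yield (i). We therefore vary the law. For every small bounded $u$, the function $k*(1+u)$ is an eigenfunction of $T_K$ under a suitable density, and a packing argument over $u$ applies. Parts (ii) and (iii) adapt classical arguments and are proved for completeness.

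### B. Unbounded Input Space

**Theorem III.4.** Let $P$ be a law on $\mathbb R^d$ with $\mathbb E_P|x|^4<\infty$, and let $f^*\in[\mathcal H_K]^{s'}(\mu_0)$. Run Algorithm 1 with $\beta=0$, $T=\hat T$ and
$$\eta\le\tfrac14(\kappa^2M_2)^{-s'},\qquad m\ge\varepsilon_n^{-d/(d+3)},\qquad \rho\ge C_\rho\varepsilon_n^{-2}.$$
With probability at least $1-C/(n\varepsilon_n^2)$, for all integers $t\in[c_tT,T]$,
$$\mathbb E_P\big[(f_t-f^*)^2\big]\lesssim\varepsilon_n^2\lesssim n^{-\frac{s'(d+3)}{s'(d+3)+d}}.$$
If $P(|x|>u)\le2e^{-a_0u^2}$ for all $u\ge0$ and some $a_0>0$, the probability is at least $1-C\exp(-cn\varepsilon_n^2)$. The constants may depend on the fourth moment and on $a_0$.

The attention network of [1, Corollary III.4] has an extra factor $\log n$ in its risk and assumes a sub-Gaussian tail. The same paper avoids the logarithm for a network without attention under gradient flow, again with a sub-Gaussian tail and with width at least $n^{32}$. Its tail-dependent bound under a second moment alone is not covered by Theorem III.4.

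### C. Comparison with Existing Width Conditions

Table I omits logarithmic factors and factors depending on $d$ from the earlier results. The rows for [2] and [3] concern other kernels, and $\varepsilon_n^2$ there denotes their respective rates.

**Table I.** Sufficient width for regression risk $O(\varepsilon_n^2)$.

| Result | Setting | Width | Auxiliary sample and spectral kernels |
|---|---|---|---|
| [2] | ReLU, preconditioned GD | $\varepsilon_n^{-25}$ | required |
| [1] | ReLU, non-atomic spherical law | $\varepsilon_n^{-6}$ | required |
| [3] | smooth activation | $\varepsilon_n^{-2}$ | not required |
| Theorem III.1 | ReLU, every spherical law | $\varepsilon_n^{-(d-1)/(d+2)}$ | not required |
| Theorem III.2 | ReLU, density in $C^{d-3}$ | $\varepsilon_n^{-1/2}$ | not required |

For example, take $d=s'=5$ and a density bounded above and below. Then $\varepsilon_n^2\asymp n^{-35/39}$. The width condition of [1] is of order at least $n^{105/39}$, and ours is of order $n^{10/39}$.

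**Novelty and scope.** Our estimator differs from that of [1] in its biases, initialization and attention matrix. We claim no new upper bound for their Gaussian initialization, and Theorem III.3(iii) shows that their bias-free network cannot reach our width.

Both analyses keep the first layer close to its initial value. In [1] this follows from the number of neurons, and here it follows from the scale $\rho$. At the smallest values allowed by (2), $\|\mathbf W(0)\|_{\rm HS}^2=O(\varepsilon_n^{-5})$, whereas it has order at least $\varepsilon_n^{-6}$ in [1]. Constructing $\mathbf A$ involves a power of an $n\times n$ matrix, so we claim no saving in preprocessing time over kernel methods.

## IV. Training by Gradient Descent

The initialization and the attention matrix use the covariates but not the responses.

**A localized expansion.** Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. Let $Z_\ell(x\cdot y)$ be the projection kernel onto spherical harmonics of degree $\ell$ in $L^2(\tau)$. Put
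$$V_j=\sum_{\ell\ge0}\chi(\ell/2^{j+1})Z_\ell\quad(j\ge-1),\qquad \Psi_0=V_{-1}=1,\qquad \Psi_j=V_{j-1}-V_{j-2}\quad(j\ge1).$$
Let $\Xi_j\subset\mathbb S$ and $\omega_{j\xi}>0$ be the cubature nodes and weights in (T2) of Appendix A. Every $f\in\mathcal H_K$ satisfies, on $\mathbb S$,
$$f(x)=\sum_{j\ge0}\sum_{\xi\in\Xi_j}\omega_{j\xi}\,(\Psi_j*f)(\xi)\,V_j(\xi\cdot x).\tag{4}$$
Each term is a function of a single projection $\xi\cdot x$. Lemma B.2 constructs a linear spline $S_{j,L}$ that approximates $V_j$ with at most $L$ ReLU units.

**Allocation of neurons.** Put $\gamma=D+3+\beta$ and $J=D^{-1}\log_2m$. In all our upper bounds $\gamma\ne2D$. With a sufficiently large constant $C_*$, define
$$\Gamma_{j\xi}=\begin{cases}\sum_i\nu_i|(\Psi_j*k)(\xi\cdot\phi_i)|,&\beta=0,\\ 2^{-j\gamma},&\beta\ge1,\end{cases}\qquad \delta_j=\begin{cases}C_*m^{-\gamma/D}\,2^{-|j-J|/2},&\gamma<2D,\\ C_*m^{-2}\,2^{-j/2},&\gamma>2D.\end{cases}$$
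The node $(j,\xi)$ receives the budget $L_{j\xi}=\lfloor(\Gamma_{j\xi}/\delta_j)^{1/2}\rfloor$. Theorem V.1 shows that $\sum L_{j\xi}\le m$, and its proof shows that only levels $j\le4\log_2m$ receive neurons. Substituting the splines into (4) defines a linear map
$$(\Pi f)(x)=\sum_{j,\xi}\omega_{j\xi}\,(\Psi_j*f)(\xi)\,S_{j,L_{j\xi}}(\xi\cdot x)=\sum_{r=1}^m\pi_r(f)\,\sigma(\xi_r\cdot x-b_r).\tag{5}$$
The second equality lists the ReLU units of all the splines, and so defines $\xi_r$, $b_r$ and the linear functionals $\pi_r$. Unused neurons have an arbitrary $\xi_r\in\mathbb S$, $b_r=0$ and $\pi_r=0$. We extend $\Pi f$ by positive homogeneity.

**Initialization and attention.** Let $\mathbf G\in\mathbb R^{m\times n}$ have entries $\mathbf G_{ri}=\pi_r(K_{z_i})$, and set
$$\mathbf w_r(0)=\rho\,(-b_r,\xi_r),\qquad \mathbf a(0)=0,\qquad \mathbf A=\frac{\sqrt m}{\rho}\Big(\frac1n\mathbf G\mathbf K_n^{2s+1}\mathbf G^\top\Big)^{1/2}.\tag{6}$$

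**Updates.** Write $f_t=f(\mathbf W(t),\mathbf a(t),\cdot)$ and $u_i(t)=f_t(z_i)-y_i$. Simultaneous GD on the loss $\frac1{2n}\sum_iu_i^2$ reads
$$\begin{aligned}\mathbf w_r(t+1)&=\mathbf w_r(t)-\frac{\eta\,[\mathbf A\mathbf a(t)]_r}{n\sqrt m}\sum_iu_i(t)\,\mathbf 1\{\mathbf w_r(t)\cdot\bar z_i\ge0\}\,\bar z_i,\\ \mathbf a(t+1)&=\mathbf a(t)-\frac{\eta}{n\sqrt m}\sum_iu_i(t)\,\mathbf A\,\sigma(\mathbf W(t)\bar z_i).\end{aligned}\tag{7}$$

> **Algorithm 1.** Training the attention network (1) by GD.
> 1. Input: the training data and $m,\rho,\beta,\eta,T$.
> 2. Compute the budgets $L_{j\xi}$, the neurons in (5), and $\mathbf W(0),\mathbf a(0),\mathbf A$ in (6).
> 3. Perform the update (7) for $t=0,\dots,T-1$.
> 4. Return $(\mathbf W(T),\mathbf a(T))$.

## V. Roadmap of Proofs

The three upper bounds have a common proof. Assume the hypotheses of Theorem III.1, III.2 or III.4. We may also assume that $n\varepsilon_n^2\ge C_0$ for a large constant $C_0$, since otherwise the probability bounds are vacuous for large $C$. The fixed-point equation gives $\varepsilon_n^2\le\sigma_0^2\operatorname{tr}(\Sigma^{s'})/(n\varepsilon_n^2)$, so $\varepsilon_n$ is then as small as we need.

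The only property of the design that we use is the event
$$\mathcal E=\{\|\Sigma_n-\Sigma\|_{\rm HS}\le\varepsilon_n,\ \ M_{2,n}\le2M_2\}.$$
Since $\operatorname{tr}\Sigma_n=\kappa^2M_{2,n}/2$, on $\mathcal E$ we have $\|\Sigma_n\|\lesssim1$ and $\eta\|\Sigma_n\|^{s'}\le\frac14$ in both input settings.

**Key technical results.** First, the chosen neurons approximate the whole empirical target ball.

**Theorem V.1.** For every design, $\sum_{j,\xi}L_{j\xi}\le m$. On $\mathcal E$, every $f=\Sigma_n^{s+1}\theta$ with $\|\theta\|_K\le1$ satisfies
$$\|f-\Pi f\|_\infty\lesssim m^{-1/\vartheta_\beta}+\varepsilon_n\lesssim\varepsilon_n,\qquad \sum_r|\pi_r(f)|\lesssim1.$$

Second, the attention matrix transfers the geometry of this ball to the output weights. Define
$$\varphi_t(z)=m^{-1/2}\mathbf A\sigma(\mathbf W(t)\bar z),\qquad g_{\mathbf a}=\mathbf a\cdot\varphi_0.$$
Let $\mathbf F\in\mathbb R^{n\times m}$ have rows $n^{-1/2}\varphi_0(z_i)^\top$ and singular values $s_j(\mathbf F)$.

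**Theorem V.2.** The following hold on $\mathcal E$.

(a) $\varepsilon_n/2\le\hat\varepsilon_n\le2\varepsilon_n$ and $\frac18\varepsilon_n^{-2}\le\eta\hat T\le4\varepsilon_n^{-2}$.

(b) $\|\mathbf A\|\lesssim\sqrt m/\rho$, $\ \eta\|\mathbf F\|^2\le1$, and $\sum_j\min\{s_j(\mathbf F)^2,\varepsilon_n^2\}\lesssim n\varepsilon_n^4$.

(c) $\|g_{\mathbf a}\|_P\le|\mathbf F\mathbf a|+C\varepsilon_n|\mathbf a|$ for every $\mathbf a\in\mathbb R^m$.

(d) Some $\mathbf a^*$ with $|\mathbf a^*|\le\mu_0$ satisfies $\|g_{\mathbf a^*}-f^*\|_\infty\lesssim\varepsilon_n$.

Third, simultaneous training approaches $\mathbf a^*$ in the norm $|\mathbf a|_*=(|\mathbf F\mathbf a|^2+\varepsilon_n^2|\mathbf a|^2)^{1/2}$.

**Theorem V.3.** Fix a design in $\mathcal E$. With probability at least $1-2e^{-n\varepsilon_n^2}$ over the noise, for all integers $t\in[c_tT,T]$,
$$|\mathbf a(t)-\mathbf a^*|_*\lesssim\varepsilon_n,\qquad \|f_t-g_{\mathbf a(t)}\|_\infty\lesssim\varepsilon_n^2.$$

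**Relation to kernel linearization.** The proof in [1] treats the difference between the network kernel and its population limit as an error in every GD step, and so needs kernel accuracy $\varepsilon_n^3$. We compare training with the linear model generated by the network's own initial features. The approximation error then enters once, and accuracy $\varepsilon_n$ is enough.

## VI. Conclusion

A two-layer ReLU network with biases and fixed channel attention can be trained by GD to risk $O(\varepsilon_n^2)$ with $\varepsilon_n^{-(d-1)/(d+2)}$ neurons under every spherical law, and with $\varepsilon_n^{-1/2}$ neurons under smooth densities. Neither exponent can be lowered by any two-layer ReLU network. We leave open the logarithmic gap in Theorem III.3(i) and the borderline case $\beta=d-4$.

## Appendix A. Mathematical Tools

### A. Analysis on the sphere

We use four standard facts. The first three are in [19, Sections 2.6, 6.3 and 4.5], and the fourth is in [20, Appendix D].

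**(T1) Localization.** For $j\ge0$, $a\in\{0,1,2\}$, every $N>0$ and $v\in[-1,1]$,
$$|V_j^{(a)}(v)|\le C_N2^{j(D+2a)}\big(1+4^j(1-v)\big)^{-N}.$$

**(T2) Cubature.** There are $c2^{-j}$-separated sets $\Xi_j\subset\mathbb S$ and weights $0<\omega_{j\xi}\le C2^{-jD}$ such that $\int Q\,d\tau=\sum_{\xi\in\Xi_j}\omega_{j\xi}Q(\xi)$ for all polynomials $Q$ of degree at most $2^{j+2}$.

**(T3) Jackson's inequality.** For $f\in C^a(\mathbb S)$, $p\in\{1,\infty\}$ and $N\ge0$, some polynomial $Q$ of degree at most $N$ satisfies $\|f-Q\|_p\le C_a(1+N)^{-a}\|f\|_{a,p}$.

**(T4) ReLU multipliers.** Convolution with $\sigma$ multiplies harmonics of degree $\ell$ by a number $\hat\sigma_\ell$. We have $|\hat\sigma_\ell|\asymp(1+\ell)^{-(D+3)/2}$ for even $\ell$ and for $\ell=1$, and $\hat\sigma_\ell=0$ otherwise. The multipliers of $k$ are therefore $\hat k_\ell=\kappa^2(D+1)\hat\sigma_\ell^2$.

We record some consequences. Separation gives
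$$|\Xi_j|\lesssim2^{jD},\qquad \sup_{x\in\mathbb S}\sum_{\xi\in\Xi_j}\big(1+4^j(1-\xi\cdot x)\big)^{-D}\lesssim1.\tag{8}$$
A polynomial $Q$ of degree at most $2^j$ equals $V_j*Q$, so (T1) and (8) give
$$\sum_{\xi\in\Xi_j}|Q(\xi)|\lesssim2^{jD}\|Q\|_1.\tag{9}$$
By (T1), $\|\Psi_j\|_1\lesssim1$. For $j\ge1$, convolution with $\Psi_j$ annihilates polynomials of degree at most $2^{j-2}$. Hence (T3) gives
$$\|\Psi_j*f\|_p\le C_a2^{-ja}\|f\|_{a,p}.\tag{10}$$
For $f\in\mathcal H_K$, the Lipschitz bound, (T1) and $\int V_j\,d\tau=1$ give $\|V_j*f-f\|_\infty\lesssim2^{-j}\|f\|_K$. Thus
$$f=\sum_j\Psi_j*f\ \text{ uniformly on }\mathbb S,\qquad \|\Psi_j*f\|_\infty\lesssim2^{-j}\|f\|_K.\tag{11}$$
Finally, $\Psi_j*f=V_j*(\Psi_j*f)$, and the integrand of the outer convolution has degree at most $3\cdot2^j$. Applying (T2) proves (4).

### B. Operators and concentration

For a Hilbert–Schmidt operator $X$, put $\mathcal R(X)=(\sum_j\min\{s_j(X)^2,\varepsilon_n^2\})^{1/2}$. Mirsky's inequality [25] states that $\sum_j(s_j(X)-s_j(Y))^2\le\|X-Y\|_{\rm HS}^2$, and it extends from matrices by finite-rank approximation. It implies
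$$|\mathcal R(X)-\mathcal R(Y)|\le\|X-Y\|_{\rm HS}.\tag{12}$$

For positive compact operators $X,Y$ of norm at most $M$ and real $a\ge1$,
$$\|X^a-Y^a\|_{\rm HS}\le aM^{a-1}\|X-Y\|_{\rm HS}.\tag{13}$$
This classical bound is also used in [1]. To verify it, take matrix entries between an eigenbasis of $X$ and one of $Y$. Each entry of $X^a-Y^a$ is the corresponding entry of $X-Y$ times a divided difference of $u\mapsto u^a$.

For a fixed matrix $0\preceq\mathbf N\preceq\mathbf I$, the inequality of Hsu, Kakade and Zhang [21] gives, with probability at least $1-e^{-x}$,
$$\zeta^\top\mathbf N\zeta\le\sigma_0^2\Big(\operatorname{tr}\mathbf N+2\sqrt{x\operatorname{tr}\mathbf N^2}+2x\Big)\le\sigma_0^2(2\operatorname{tr}\mathbf N+3x).\tag{14}$$

For independent centered vectors $Y_i$ in a separable Hilbert space with $\mathbb E\|Y_i\|^l\le l!\,L^l$ for all integers $l\ge2$, Bernstein's inequality [22] gives
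$$\Pr\Big(\Big\|\frac1n\sum_{i=1}^nY_i\Big\|\ge u\Big)\le2\exp\Big(-\frac{nu^2}{4L^2+2Lu}\Big).\tag{15}$$

### C. Pseudo-dimension

For $m\ge2$, the class $\mathcal N_m$ has pseudo-dimension at most $Cm\log m$ [23]. In a class of $[0,1]$-valued functions with pseudo-dimension $V$, a subset that is $u$-separated in $L^1(\tau)$ has at most $e(V+1)(2e/u)^V$ elements [24].

## Appendix B. Detailed Proofs

### A. Proofs of Theorems III.1 and III.2

On the sphere, $\|K_z\otimes K_z\|_{\rm HS}\le\frac12$. Thus $\|\Sigma_n-\Sigma\|_{\rm HS}$ has mean at most $1/(2\sqrt n)\le\varepsilon_n/2$, and it changes by at most $1/n$ when one input is replaced. The bounded-differences inequality gives $\Pr(\mathcal E^c)\le e^{-n\varepsilon_n^2/2}$.

A positively homogeneous function $f$ satisfies $\|f\|_P\le\sqrt{M_2}\|f\|_\infty$. On $\mathcal E$ and the event of Theorem V.3, parts (c) and (d) of Theorem V.2 therefore give
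$$\|f_t-f^*\|_P\le\|f_t-g_{\mathbf a(t)}\|_P+\|g_{\mathbf a(t)-\mathbf a^*}\|_P+\|g_{\mathbf a^*}-f^*\|_P\lesssim\varepsilon_n.\tag{16}$$
Part (a) gives the order of $\hat T$. ∎

### B. Two lemmas for Theorem V.1

**Lemma B.1.**

(a) $\|\Psi_j*k\|_1\lesssim2^{-j(D+3)}$.

(b) For bounded $u$, we have $k*u\in C^{D+2}(\mathbb S)$ and $\|k*u\|_{D+2,\infty}\lesssim\|u\|_\infty$.

(c) Let $0<h\le1$, and let $F$ be smooth with $\|F\|_\infty\lesssim1$ and $\|\Delta^{D+2}F\|_\infty\lesssim h^{-2D-4}$. Then $\|k*\Delta^{D+2}F\|_\infty\lesssim h^{-D-1}$.

*Proof.* Direct calculation gives
$$k(-1)=k'(-1)=0,\qquad k''(v)=\frac{\kappa^2}{2\pi\sqrt{1-v^2}},\qquad k(v)-k(-v)=\frac{\kappa^2v}2.$$
Hence $U(u)=k(u-1)$ satisfies $|U^{(a)}(u)|\le C_au^{3/2-a}$ on $(0,1]$. For $i\ge1$ put
$$U_i(u)=U(u)\big(\chi(4^{i-1}u)-\chi(4^iu)\big),\qquad k_i(v)=U_i(1-v)+U_i(1+v),$$
and let $k_0=k-\sum_{i\ge1}k_i$. Since $\sum_iU_i=U\chi$, the function $k_0$ equals $\kappa^2v/2$ on $[\frac12,1]$ and vanishes on $[-1,-\frac12]$. It is therefore smooth on $[-1,1]$.

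The functions $w\mapsto8^iU_i(4^{-i}|w|^2/2)$ on $\mathbb R^{D+1}$ are supported in $1\le|w|\le\sqrt8$ and are bounded in every $C^a$, uniformly in $i$. Also, $1\mp x\cdot y=|x\mp y|^2/2$ on $\mathbb S$. So each derivative in $x$ of $k_i(x\cdot y)$ of order at most $a$ is bounded by $C_a2^{i(a-3)}$, and it vanishes unless $\min|x\mp y|\le3\cdot2^{-i}$. Its absolute integral in either variable is at most
$$C_a2^{-i(D+3-a)}.\tag{17}$$

Summing (17) with $a=D+2$ proves (b).

By (10) with $a=0$ and $a=D+4$,
$$\|\Psi_j*k_i\|_1\lesssim\min\{2^{-i(D+3)},\,2^{i-j(D+4)}\}.$$
Summing over $i$ proves (a).

For (c), the Laplacians may act on either factor of the convolution, so
$$\|k_i*\Delta^{D+2}F\|_\infty\lesssim2^{-i(D+3)}\min\{h^{-1},2^i\}^{2D+4}.$$
The sum over $i$ is $O(h^{-D-1})$. ∎

**Lemma B.2.** For integers $j,L\ge0$ there is a function $S_{j,L}(v)=\sum_ic_i\sigma(v-b_i)$ with at most $L$ terms, $b_i\in[-6,1]$ and $\sum_i|c_i|\lesssim2^{j(D+2)}$, such that
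$$|V_j(v)-S_{j,L}(v)|\lesssim2^{jD}(1+L)^{-2}\big(1+4^j(1-v)\big)^{-D},\qquad v\in[-1,1].$$

*Proof.* For $L\le1$, take $S_{j,L}=0$ and use (T1). Let $L\ge2$.

Substitute $u=1+4^j(1-v)$, which ranges over $[1,\bar u]$ with $\bar u=1+2\cdot4^j$, and put $g(u)=2^{-jD}V_j(v)$. By (T1),
$$|g^{(a)}(u)|\lesssim u^{-D-4},\qquad a=0,1,2.\tag{18}$$
For $u>\bar u$, define $g(u)$ as $\chi(u-\bar u)$ times the quadratic Taylor polynomial of $g$ at $\bar u$. The extension is $C^2$, satisfies (18), and vanishes for $u\ge\bar u+1$. The function $g_L(u)=g(u)\chi(u/L)$ also satisfies (18). It vanishes for $u\ge L$ and equals $g$ for $u\le L/2$, so $|g-g_L|\lesssim L^{-2}u^{-D}$.

Let $I$ be the piecewise linear interpolant of $g_L$ at the nodes $u_i=L/i$, $1\le i\le L$, extended by zero for $u\ge L$. Adjacent nodes have ratio at most $2$, and the interval containing $u$ has length at most $2u^2/L$. By (18),
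$$|g_L(u)-I(u)|\lesssim(u^2/L)^2u^{-D-4}=L^{-2}u^{-D}.$$

On $[1,\infty)$ we have $I(u)=\sum_{i<L}\alpha_i\sigma(u_i-u)$, where $\alpha_i$ is the jump of the slope at $u_i$. Each slope is a value of $g_L'$ on the corresponding interval, so $\sum_i|\alpha_i|\le\int|g_L''|\lesssim1$. Moreover, $\sigma(u_i-u)=4^j\sigma(v-b_i)$ with $b_i=1-4^{-j}(u_i-1)$. If $\alpha_i\ne0$, then $u_i\le2u_{i+1}<2(\bar u+1)$, and so $b_i\ge-6$. Take $S_{j,L}(v)=2^{jD}I(u)$ and discard the zero terms. ∎

### C. Proof of Theorem V.1

*The number of neurons.* For every $\beta$,
$$\sum_{\xi\in\Xi_j}\Gamma_{j\xi}\lesssim2^{j(D-\gamma)}.$$
For $\beta=0$ this follows from (9), Lemma B.1(a) and $\sum_i\nu_i=1$. For $\beta\ge1$ it follows from (8).

Since $\lfloor\sqrt u\rfloor\le\min\{\sqrt u,u\}$, the Cauchy–Schwarz inequality and (8) give
$$m_j:=\sum_\xi L_{j\xi}\lesssim\min\Big\{\big(2^{j(2D-\gamma)}/\delta_j\big)^{1/2},\ 2^{j(D-\gamma)}/\delta_j\Big\}.$$
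Recall that $m=2^{JD}$, $|2D-\gamma|\ge1$ and $\gamma-D\ge3$. Substituting $\delta_j$ yields
$$m_j\lesssim\begin{cases}C_*^{-1/2}\,m\,2^{-(J-j)/4},&\gamma<2D,\ j\le J,\\ C_*^{-1}\,m\,2^{-2(j-J)},&\gamma<2D,\ j>J,\\ C_*^{-1/2}\,m\,2^{-j/4},&\gamma>2D.\end{cases}$$
Hence $\sum_jm_j\le m$ for a large constant $C_*$. Also, $\sum_j\delta_j\lesssim m^{-1/\vartheta_\beta}$.

*A general error bound.* Subtract (5) from (4), and use (T2), Lemma B.2 and (8). For every $f\in\mathcal H_K$,
$$\|f-\Pi f\|_\infty\lesssim\sum_j\max_{\xi\in\Xi_j}\frac{|(\Psi_j*f)(\xi)|}{(1+L_{j\xi})^2}.\tag{19}$$
By construction, $\Gamma_{j\xi}/(1+L_{j\xi})^2\le\delta_j$. Therefore
$$|(\Psi_j*f)(\xi)|\lesssim\Gamma_{j\xi}\ \text{ for all }j,\xi\quad\Longrightarrow\quad\|f-\Pi f\|_\infty\lesssim m^{-1/\vartheta_\beta}.\tag{20}$$

*The coefficients, and the case $\beta=0$.* Let $f=\Sigma_n^{s+1}\theta$ and $h=\Sigma_n^s\theta$, so that $\|h\|_\infty\lesssim1$. On $\mathbb S$,
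$$f(x)=M_{2,n}\sum_i\nu_i\,h(\phi_i)\,k(x\cdot\phi_i).$$
For $\beta=0$ this gives the hypothesis of (20), and hence the error bound. For every $\beta$ it gives $\|\Psi_j*f\|_1\lesssim2^{-j(D+3)}$ by Lemma B.1(a). Then (T2), Lemma B.2 and (9) yield
$$\sum_r|\pi_r(f)|\lesssim\sum_j4^j\sum_{\xi\in\Xi_j}|(\Psi_j*f)(\xi)|\lesssim\sum_j2^{-j}\lesssim1.$$

*The case $\beta\ge1$.* Here $s\ge1$. Put $f^\circ=\Sigma^{s+1}\theta$. Then $f^\circ=k*(pg)$ with $g=k*(p\,\Sigma^{s-1}\theta)$. Lemma B.1(b) and the product rule give $\|pg\|_{\beta,\infty}\lesssim1$.

For $j\ge1$, approximate $pg$ by a polynomial $Q$ of degree at most $2^{j-2}$ as in (T3). Then
$$\|\Psi_j*f^\circ\|_\infty=\|(\Psi_j*k)*(pg-Q)\|_\infty\lesssim2^{-j(D+3)}2^{-j\beta}=\Gamma_{j\xi}.$$
The same bound is immediate for $j=0$, so (20) applies to $f^\circ$. By (13), $\|f-f^\circ\|_K\lesssim\varepsilon_n$. Now (19) and (11) give $\|(I-\Pi)(f-f^\circ)\|_\infty\lesssim\varepsilon_n$, which completes the proof. ∎

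### D. Proof of Theorem V.2

By (13), on $\mathcal E$,
$$\|\Sigma_n^{s+1}-\Sigma^{s+1}\|_{\rm HS}+\|\Sigma_n^{s'/2}-\Sigma^{s'/2}\|_{\rm HS}\lesssim\varepsilon_n.\tag{21}$$

(a) We have $\mathcal R(\Sigma^{s'/2})=\sqrt n\,\varepsilon_n^2/\sigma_0$ and $\mathcal R(\Sigma_n^{s'/2})=\sqrt n\,\hat R(\varepsilon_n)$. By (12), (21) and $n\varepsilon_n^2\ge C_0$,
$$\tfrac12\varepsilon_n^2\le\sigma_0\hat R(\varepsilon_n)\le\tfrac32\varepsilon_n^2.\tag{22}$$
The ratio $\hat R(\varepsilon)/\varepsilon$ is nonincreasing. Hence $\sigma_0\hat R(2\varepsilon_n)<(2\varepsilon_n)^2$ and $\sigma_0\hat R(\varepsilon_n/2)\ge(\varepsilon_n/2)^2$, which locates $\hat\varepsilon_n$. Since $\varepsilon_n\le\frac12$, the argument of the floor in $\hat T$ is at least one, and the bounds on $\eta\hat T$ follow.

(b) Define $Ef=n^{-1/2}(f(z_i))_{i\le n}$, so that $E^*E=\Sigma_n$ and $EE^*=\mathbf K_n$. Let $\pi=(\pi_r)_{r\le m}$ and $B=\pi\Sigma_n^{s+1}$, both mapping $\mathcal H_K$ to $\mathbb R^m$. Theorem V.1 gives $\|B\|\lesssim1$.

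We have $\Sigma_n^{2s+2}=E^*\mathbf K_n^{2s+1}E$ and $\pi E^*=n^{-1/2}\mathbf G$. Therefore $\mathbf A=\sqrt m\,\rho^{-1}(BB^*)^{1/2}$, which bounds $\|\mathbf A\|$.

The polar decomposition provides $O:\mathcal H_K\to\mathbb R^m$ with $\|O\|\le1$, $B=(BB^*)^{1/2}O$ and $(BB^*)^{1/2}=BO^*$. By (5) and (6),
$$g_{\mathbf a}=\Pi\Sigma_n^{s+1}O^*\mathbf a,\qquad g_{O\theta}=\Pi\Sigma_n^{s+1}\theta.\tag{23}$$

Put $X=E\Sigma_n^{s+1}O^*$. By (23) and Theorem V.1, row $i$ of $\mathbf F-X$ has Euclidean norm at most $Cn^{-1/2}q_i\varepsilon_n$. Hence
$$\|\mathbf F-X\|_{\rm HS}\lesssim\varepsilon_n.\tag{24}$$
Moreover, $s_j(X)\le s_j(\Sigma_n^{s'/2})$. It follows that $\sqrt\eta\|\mathbf F\|\le\frac12+C\varepsilon_n\le1$. By (12) and (22), $\mathcal R(\mathbf F)\lesssim\sqrt n\,\varepsilon_n^2+\varepsilon_n\lesssim\sqrt n\,\varepsilon_n^2$.

(c) Put $\theta=O^*\mathbf a$. By (23), Theorem V.1 and (21),
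$$\|g_{\mathbf a}\|_P\le\|\Sigma^{s+1}\theta\|_P+C\varepsilon_n|\mathbf a|=\|\Sigma^{s'/2}\theta\|_K+C\varepsilon_n|\mathbf a|\le\|\Sigma_n^{s'/2}\theta\|_K+C'\varepsilon_n|\mathbf a|.$$
Finally, $\|\Sigma_n^{s'/2}\theta\|_K=|X\mathbf a|$, and (24) applies.

(d) Take $\mathbf a^*=O\theta^*$. By (23),
$$g_{\mathbf a^*}-f^*=(\Pi-I)\Sigma_n^{s+1}\theta^*+(\Sigma_n^{s+1}-\Sigma^{s+1})\theta^*.$$
Theorem V.1 and (21) bound the two terms. ∎

### E. Proof of Theorem V.3

*Step 1: fixed features.* Put $\mathbf M=\mathbf I-\eta\mathbf F^\top\mathbf F$, so that $0\preceq\mathbf M\preceq\mathbf I$. Define
$$\bar{\mathbf a}(0)=0,\qquad \bar{\mathbf a}(t+1)=\mathbf M\bar{\mathbf a}(t)+\eta\mathbf F^\top\mathbf y/\sqrt n.$$
By Theorem V.2(d), $\mathbf y/\sqrt n=\mathbf F\mathbf a^*+\mathbf r+\zeta/\sqrt n$ with $|\mathbf r|\lesssim\varepsilon_n$. With $\mathbf H_t=\eta\sum_{l<t}\mathbf M^l\mathbf F^\top$, we obtain
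$$\bar{\mathbf a}(t)-\mathbf a^*=-\mathbf M^t\mathbf a^*+\mathbf H_t(\mathbf r+\zeta/\sqrt n).\tag{25}$$

The matrix of the quadratic form $\mathbf v\mapsto|\mathbf H_t\mathbf v|_*^2$ is obtained by applying to $\mathbf F\mathbf F^\top$ the function
$$u\mapsto(u+\varepsilon_n^2)\frac{(1-(1-\eta u)^t)^2}{u},$$
with value zero at $u=0$. For $t\le T$ we have $1-(1-\eta u)^t\le\min\{1,4u/\varepsilon_n^2\}$. So this function is at most $32\min\{1,u/\varepsilon_n^2\}$.

Let $\mathbf N$ be obtained by applying $u\mapsto\min\{1,u/\varepsilon_n^2\}$ to $\mathbf F\mathbf F^\top$. It depends only on the design, and $\operatorname{tr}\mathbf N\lesssim n\varepsilon_n^2$ by Theorem V.2(b). Apply (14) to $\mathbf N$ and to $\mathbf I$ with $x=n\varepsilon_n^2$. With probability at least $1-2e^{-n\varepsilon_n^2}$,
$$\max_{t\le T}|\mathbf H_t(\mathbf r+\zeta/\sqrt n)|_*\lesssim\varepsilon_n,\qquad |\mathbf y|\lesssim\sqrt n.$$
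We work on this event from now on.

The inequality $u(1-u)^{2l}\le1/(2l+1)$ on $[0,1]$ gives
$$\|\mathbf F\mathbf M^l\|\le\big(\eta(2l+1)\big)^{-1/2}.\tag{26}$$
Combining (25), (26) and $\eta T\asymp\varepsilon_n^{-2}$, we obtain
$$|\bar{\mathbf a}(t)|\lesssim1\quad(0\le t\le T),\qquad |\bar{\mathbf a}(t)-\mathbf a^*|_*\lesssim\varepsilon_n\quad(c_tT\le t\le T).\tag{27}$$

*Step 2: both layers.* Put
$$\mathbf v(t)=\mathbf a(t)-\bar{\mathbf a}(t),\qquad h_t=\sup_{x\in\mathbb S}|\varphi_t(x)-\varphi_0(x)|.$$
By homogeneity, $|\varphi_t(z_i)-\varphi_0(z_i)|\le q_ih_t$. The second update in (7) gives $\mathbf v(l+1)=\mathbf M\mathbf v(l)-\eta\mathbf e(l)$, where
$$\mathbf e(l)=\frac1n\sum_i\Big[\big(\mathbf a(l)\cdot(\varphi_l-\varphi_0)(z_i)\big)\varphi_0(z_i)+u_i(l)\,(\varphi_l-\varphi_0)(z_i)\Big].$$

We show by induction that $|\mathbf v(t)|\le1$ and $h_t\le1$ for $t\le T$. The constants in the induction do not depend on $C_\rho$. Both quantities vanish at $t=0$. Suppose the bounds hold up to some $t<T$.

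For $l\le t$, (27) gives $|\mathbf a(l)|\lesssim1$, and therefore
$$\frac{|\mathbf u(l)|}{\sqrt n}\le|\mathbf F\mathbf a(l)|+\sqrt{M_{2,n}}\,h_l\,|\mathbf a(l)|+\frac{|\mathbf y|}{\sqrt n}\lesssim1.$$
The first update in (7), the identity $|\bar z_i|=\sqrt2q_i$ and the bound $\|\mathbf A\|\lesssim\sqrt m/\rho$ give
$$\|\mathbf W(l+1)-\mathbf W(l)\|_{\rm HS}\lesssim\eta/\rho.$$
Since $\sigma$ is $1$-Lipschitz, for all $l\le t+1$,
$$h_l\le\sqrt{2/m}\,\|\mathbf A\|\,\|\mathbf W(l)-\mathbf W(0)\|_{\rm HS}\lesssim\eta T/\rho^2\lesssim\varepsilon_n^2/C_\rho^2.\tag{28}$$
The Cauchy–Schwarz inequality and $\|\mathbf F\|\le\eta^{-1/2}$ give $|\mathbf e(l)|\lesssim h_l$ for $l\le t$. Thus
$$|\mathbf v(t+1)|\le\eta\sum_{l\le t}|\mathbf e(l)|\lesssim\eta T\varepsilon_n^2/C_\rho^2\lesssim C_\rho^{-2}.$$
A sufficiently large $C_\rho$ closes the induction.

By (26) and (28), for every $t\le T$,
$$|\mathbf F\mathbf v(t)|\lesssim\varepsilon_n^2\sum_{l<t}\sqrt{\frac{\eta}{2l+1}}\lesssim\varepsilon_n^2\sqrt{\eta T}\lesssim\varepsilon_n.$$
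Hence $|\mathbf v(t)|_*\lesssim\varepsilon_n$, and (27) gives the first assertion. The second follows from $\|f_t-g_{\mathbf a(t)}\|_\infty\le h_t|\mathbf a(t)|$ and (28). ∎

## Appendix C. Proofs of the Lower Bounds

Here $D=d-1$. For small $h>0$, choose $N\asymp h^{-D}$ points $\xi_i\in\mathbb S$ such that the $2N$ caps $\{x\in\mathbb S:|x\mp\xi_i|\le h\}$ are disjoint. Put
$$\chi_i(x)=\chi(|x-\xi_i|/h)+\chi(|x+\xi_i|/h).$$
These functions are smooth and even, have disjoint supports, and satisfy
$$\|\chi_i\|_{a,\infty}\le C_ah^{-a},\qquad \int\chi_i\,d\tau\asymp\|\chi_i\|_2^2\asymp h^D,\qquad \|\nabla\chi_i\|_2^2\asymp h^{D-2}.$$
We write $F_\ell$ for the harmonic component of degree $\ell$ of a function $F$, and $\Lambda_\ell=\ell(\ell+D-1)$ for the corresponding eigenvalue of $-\Delta$. Distances are in $L^2(\tau)$.

### A. Proof of Theorem III.3(i)

*Step 1: a function that is hard to approximate.* For $\omega\in\{\pm1\}^N$, put
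$$u_\omega=h^{\beta+2D+4}\Delta^{D+2}\sum_i\omega_i\chi_i.$$
Then $\|u_\omega\|_{\beta,\infty}\lesssim1$. Lemma B.1(c) gives $\|k*u_\omega\|_\infty\le C_1h^\gamma$, where $\gamma=D+3+\beta$.

By the Varshamov–Gilbert bound, there are at least $e^{N/8}$ sign vectors with pairwise Hamming distance at least $N/4$. For two of them, the function $F=\sum_i(\omega_i-\omega_i')\chi_i$ is even and satisfies $\|F\|_2\asymp1$ and $\|\nabla F\|_2\asymp h^{-1}$. By (T4) and Jensen's inequality,
$$\|k*\Delta^{D+2}F\|_2^2\gtrsim\sum_\ell\Lambda_\ell^{D+1}\|F_\ell\|_2^2\ge\|F\|_2^2\Big(\frac{\|\nabla F\|_2^2}{\|F\|_2^2}\Big)^{D+1}\gtrsim h^{-2D-2}.$$
So the corresponding functions $k*u_\omega$ are $3c_1h^\gamma$-separated for some constant $c_1>0$.

Suppose that each of them has distance less than $c_1h^\gamma$ from $\mathcal N_m$. Clip the approximants to $[-C_1h^\gamma,C_1h^\gamma]$. Clipping increases neither the errors nor the pseudo-dimension. The clipped functions are $c_1h^\gamma$-separated in $L^2(\tau)$, and hence $c_1^2h^\gamma/(2C_1)$-separated in $L^1(\tau)$. After rescaling them to $[0,1]$, the two facts in Appendix A-C give $N\le C_2m\log m$.

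Choose $h\asymp(m\log m)^{-1/D}$ small enough to violate this inequality. We obtain a smooth $u$ with
$$\|u\|_{\beta,\infty}\le1,\qquad \operatorname{dist}(k*u,\mathcal N_m)\gtrsim(m\log m)^{-\gamma/D}.\tag{29}$$

*Step 2: making it a target.* Let $u\in C^\beta(\mathbb S)$ satisfy $\|u\|_{\beta,\infty}\le1$. For a small constant $c_2>0$, define
$$G=k*(1+c_2u)=\hat k_0+c_2\,k*u,\qquad p=\lambda\,\frac{1+c_2u}{G},$$
where $\lambda$ is chosen so that $\int p\,d\tau=1$. Lemma B.1(b) gives $\|k*u\|_{\beta,\infty}\lesssim1$. So, as $c_2\to0$, we have $\lambda\to\hat k_0>0$ and $\|p-1\|_{\beta,\infty}\to0$, uniformly in $u$. Fix $c_2$ such that $\|p-1\|_{\beta,\infty}\le\frac12$ and such that $\lambda$ and $G$ lie between $\hat k_0/2$ and $2\hat k_0$.

Under the law $P$ with density $p$,
$$T_KG=k*(pG)=\lambda\,k*(1+c_2u)=\lambda G.$$
Hence $f^*=\mu_0\lambda^{s'/2}G/\|G\|_P$ belongs to the target ball. A constant function costs one neuron, so
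$$\inf_{g\in\mathcal N_m}\|g-f^*\|_P\gtrsim\operatorname{dist}(k*u,\mathcal N_{m+1}).\tag{30}$$
Applying (29) with $m+1$ in place of $m$ proves the first assertion.

*Step 3: a single law.* For $l\ge2$, the set
$$X_l=\big\{u\in C^\beta(\mathbb S):\operatorname{dist}(k*u,\mathcal N_{m+1})\le\sqrt{\psi_m}\,(m\log m)^{-\gamma/D}\text{ for all }m\ge l\big\}$$
is closed. Suppose it contained a ball. Taking differences and rescaling would give $\operatorname{dist}(k*u,\mathcal N_{2m+2})=o((m\log m)^{-\gamma/D})$ uniformly on the unit ball, contrary to (29). By Baire's theorem, some $u$ in the unit ball belongs to no $X_l$. Apply (30) to this $u$, and note that $c\sqrt{\psi_m}\ge\psi_m$ for large $m$. ∎

### B. Proof of Theorem III.3(ii)

The harmonic $f(x)=x_1x_2$ has a positive eigenvalue by (T4), so a fixed multiple of it lies in the target ball.

Let $\xi,u,v$ be the first three columns of a uniformly distributed orthogonal matrix, and let $0<h\le\frac12$. The four points
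$$x_{\pm\pm}=\sqrt{1-2h^2}\,\xi\pm hu\pm hv$$
are each uniform on $\mathbb S$ and lie within geodesic distance $\pi h$ of $\xi$. The mixed difference
$$\mathcal Dg=g(x_{++})-g(x_{+-})-g(x_{-+})+g(x_{--})$$
vanishes on affine functions, and $\mathcal Df=4h^2(u_1v_2+u_2v_1)$.

A neuron has a nonzero mixed difference only if its preactivation takes both signs on the four points. In that case the angle between $\xi$ and its weight vector lies in a fixed interval of length $2\pi h$. This angle has a bounded density. So, for $g\in\mathcal N_m$, we have $\Pr(\mathcal Dg\ne0)\le Cmh$. Since $|u_1v_2+u_2v_1|\le1$,
$$4\|f-g\|_2\ge\mathbb E|\mathcal D(f-g)|\ge4h^2\big(\mathbb E|u_1v_2+u_2v_1|-Cmh\big).$$
Taking $h=c/m$ with a small constant $c$ gives $\|f-g\|_2\gtrsim m^{-2}$. ∎

### C. Proof of Theorem III.3(iii)

We use the fooling-function argument from the theory of numerical integration. A fixed positive constant lies in the target ball, so it suffices to bound $\|1-g\|_2$ from below for $g=\sum_{r\le m}c_r\sigma(w_r\cdot x)$ with $|w_r|=1$.

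Choose $h\asymp m^{-1/D}$ such that $N\ge2m$. Let $F$ be the sum of those $\chi_i$ that vanish at every $w_r$. There are at least $N/2$ of them, so $\int F\,d\tau\asymp1$.

Since $F$ is even and smooth, (T4) gives $F=\sigma*\psi$ with $\psi=\sum_{\ell\text{ even}}F_\ell/\hat\sigma_\ell$. Hölder's inequality, together with $\|F\|_2\le1$ and $\|(1-\Delta)^{D+2}F\|_2\lesssim h^{-2D-4}$, yields
$$\|\psi\|_2^2\lesssim\sum_\ell(1+\Lambda_\ell)^{(D+3)/2}\|F_\ell\|_2^2\lesssim h^{-D-3}.$$
On the other hand,
$$\int g\psi\,d\tau=\sum_rc_rF(w_r)=0,\qquad \int\psi\,d\tau=\hat\sigma_0^{-1}\int F\,d\tau\asymp1.$$
The Cauchy–Schwarz inequality gives $\|1-g\|_2\gtrsim h^{(D+3)/2}\asymp m^{-(d+2)/(2(d-1))}$. ∎

## Appendix D. Proofs for the Unbounded Input Space

*Proof of Theorem III.4.* Theorems V.1–V.3 and inequality (16) were proved for both input settings. It remains to bound $\Pr(\mathcal E^c)$ and $\varepsilon_n$.

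We have $\|K_z\otimes K_z\|_{\rm HS}=\kappa^2|z|^2/2$. By independence, both $\mathbb E\|\Sigma_n-\Sigma\|_{\rm HS}^2$ and $\operatorname{Var}(M_{2,n})$ are at most $\mathbb E|z|^4/n$. Chebyshev's inequality gives $\Pr(\mathcal E^c)\lesssim1/(n\varepsilon_n^2)$.

Under the sub-Gaussian tail, $\mathbb E|z|^{2l}\le l!\,C^l$ for all integers $l\ge1$. Applying (15) to $K_{z_i}\otimes K_{z_i}-\Sigma$ and to $q_i^2-M_2$ then gives $\Pr(\mathcal E^c)\le C\exp(-cn\varepsilon_n^2)$.

The eigenvalue bound $\lambda_j\lesssim M_2\,j^{-(d+3)/d}$ is due to [1], and we recall its proof. By (T4), truncating the harmonic expansion of $k$ at degree $L$ splits $T_K$ into an operator of rank $O(L^d)$ and a positive operator of trace $O(M_2L^{-3})$. For large $j$, choose $L\asymp j^{1/d}$ such that the rank is at most $j/2$. The min–max principle gives $\lambda_j\lesssim M_2L^{-3}/j$. The remaining indices are covered by $\lambda_j\le\operatorname{tr}\Sigma\le M_2$.

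Put $b=s'(d+3)/d$. Splitting the sum that defines $R$ at $j\asymp\varepsilon^{-2/b}$ gives $R(\varepsilon)^2\lesssim n^{-1}\varepsilon^{2-2/b}$. The fixed-point equation then yields
$$\varepsilon_n^2\lesssim n^{-b/(b+1)}=n^{-\frac{s'(d+3)}{s'(d+3)+d}}.\qquad∎$$

## References

[1] Y. Yang and P. Li, "Sharp generalization for nonparametric regression in interpolation space by shallow over-parameterized neural networks with channel attention," arXiv:2611.01642, 2026.

[2] Y. Yang and P. Li, "Sharp generalization for nonparametric regression in interpolation space by over-parameterized neural networks trained with preconditioned gradient descent and early stopping," arXiv:2407.11353.

[3] M. Nguyen and N. Mücke, "How many neurons do we need? A refined analysis for shallow networks trained with gradient descent," arXiv:2309.08044, 2023.

[4] M. Nguyen and N. Mücke, "Random feature approximation for general spectral methods," arXiv:2506.16283, 2025.

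[5] C. Wang, "On the optimality of random features under general conditions: Misspecified cases and robust learning," arXiv:2610.18333, 2026.

[6] J. Zhou, P. Wang, Y. Lei, Y. Ying, and D.-X. Zhou, "Optimal rates for generalization of gradient descent methods with deep neural networks," arXiv:2606.06764, 2026.

[7] A. Jacot, F. Gabriel, and C. Hongler, "Neural tangent kernel: Convergence and generalization in neural networks," *NeurIPS*, 2018.

[8] J. Bourgain, J. Lindenstrauss, and V. Milman, "Approximation of zonoids by zonotopes," *Acta Math.*, vol. 162, 1989.

[9] T. Mao and J. Xu, "Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere," arXiv:2510.04060, 2025.

[10] J. W. Siegel and J. Xu, "High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions," *Appl. Comput. Harmon. Anal.*, vol. 58, 2022.

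[11] R. DeVore, R. D. Nowak, R. Parhi, and J. W. Siegel, "Weighted variation spaces and approximation by shallow ReLU networks," arXiv:2307.15772, 2023.

[12] F. J. Narcowich, P. Petrushev, and J. D. Ward, "Localized tight frames on spheres," *SIAM J. Math. Anal.*, vol. 38, 2006.

[13] R. DeVore and A. Ron, "Approximation using scattered shifts of a multivariate function," *Trans. Amer. Math. Soc.*, vol. 362, 2010.

[14] T. Hangelbroek and A. Ron, "Nonlinear approximation using Gaussian kernels," *J. Funct. Anal.*, vol. 259, 2010.

[15] M. Sh. Birman and M. Z. Solomyak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Mat. Sb.*, vol. 73, 1967.

[16] L. Chizat, E. Oyallon, and F. Bach, "On lazy training in differentiable programming," *NeurIPS*, 2019.

[17] G. Raskutti, M. J. Wainwright, and B. Yu, "Early stopping and non-parametric regression: An optimal data-dependent stopping rule," *J. Mach. Learn. Res.*, vol. 15, 2014.

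[18] V. Maiorov and J. Ratsaby, "On the degree of approximation by manifolds of finite pseudo-dimension," *Constr. Approx.*, vol. 15, 1999.

[19] F. Dai and Y. Xu, *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

[20] F. Bach, "Breaking the curse of dimensionality with convex neural networks," *J. Mach. Learn. Res.*, vol. 18, 2017.

[21] D. Hsu, S. M. Kakade, and T. Zhang, "A tail inequality for quadratic forms of subgaussian random vectors," *Electron. Commun. Probab.*, vol. 17, 2012.

[22] I. F. Pinelis and A. I. Sakhanenko, "Remarks on inequalities for large deviation probabilities," *Theory Probab. Appl.*, vol. 30, 1986.

[23] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *J. Mach. Learn. Res.*, vol. 20, 2019.

[24] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, 1995.

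[25] L. Mirsky, "Symmetric gauge functions and unitarily invariant norms," *Quart. J. Math.*, vol. 11, 1960.
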